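# Causal Generalization Implies Differential Privacy, Whatever the Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models are thought to protect their training data because they describe a mechanism that does not depend on the distribution of the features. We prove a general form of this thesis. Take any class of mechanisms $P(Y\mid X)$ with a binary outcome, any quantity determined by the mechanism, and any error metric. Suppose the quantity can be estimated from $n$ records, with a guarantee that holds conditionally on their features. Then it can be estimated under pure $\epsilon$-differential privacy from $n^{1+o(1)}/\epsilon$ records, with error larger by a factor $n^{o(1)}$. Both features and outcomes are protected. The overhead does not depend on the number, range or distribution of the features, or on the dimension of the target, and the causal features need not be known. For discrete targets, such as the set of causal parents, no accuracy is lost and the overhead is optimal up to one logarithm. Neither hypothesis can be dropped. Associational targets can have unbounded overhead, and a guarantee that holds only on average over the features can force $\Omega(n^2/\epsilon)$ records.

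## 1 Introduction

A trained model can reveal which individuals were in its training set (Shokri et al., 2017; Yeom et al., 2018). Differential privacy (Dwork et al., 2006) prevents this, but it can be very expensive. Threshold classifiers on the real line, for example, are easy to learn and cannot be learned privately from any finite sample (Alon et al., 2019).

Tople, Sharma and Nori (2020) proposed that causal models are easier to protect. A causal model generalizes across feature distributions, so it should have little need to depend on a particular sample. Their differential privacy analysis compares two learners under the same noise and concludes that the causal learner's $\epsilon$ is no larger. It takes the causal features as given, and it does not say how much data a private and accurate learner needs. They leave unknown causal features, hidden causes and selection bias to future work.

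The question behind their proposal is whether *everything that can be learned about a causal mechanism can be learned privately, from about the same amount of data*. General transformations from non-private to private estimators do not answer it, because they pay for the dimension or metric entropy of the target (Nissim et al., 2007; Asi et al., 2023; Hopkins et al., 2023). In our setting this can turn $n$ records into $n^2$.

**Approach.** We show that the answer is yes, up to a subpolynomial factor. An adversary who rewrites a few records can insert unlimited information through their features. We discard those features, substitute canonical ones, and enumerate the outcomes that the mechanism could have produced there. A causal target is unaffected by this intervention. The adversary can therefore make only a short list of answers credible, and the length of the list depends on the outcome alphabet but not on the feature space. We then turn short lists into a private estimator.

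Our contributions are:

- **Causal generalization implies pure differential privacy** with nearly linear sample size, for every mechanism class, target and metric, with no dependence on the feature space (Theorem 2).
- **A lower-tail inequality for random subsamples** of any product measure (Lemma 1). It lets the argument withstand an adversary who chooses which records to rewrite after seeing the outcome noise.
- **Lower bounds** showing that the sample size is nearly optimal and that neither hypothesis can be dropped (Theorem 3).

The results are information-theoretic, and the private estimator is not claimed to be efficient. Full proofs are in the Supplementary Material.

## 2 Generalization Property of Causal Estimands

### 2.1 Background: Mechanisms, Estimands and Designs

A record is a pair in $\mathcal X\times\mathcal Y$. Both sets are countable, which avoids questions of measurability. No bound depends on $|\mathcal X|$, so real features may be recorded to any precision. Logarithms are natural unless marked.

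A *mechanism* $f$ assigns a distribution $f(\cdot\mid x)$ on $\mathcal Y$ to each $x\in\mathcal X$. An *environment* is a distribution $\mu$ on $\mathcal X$. As in invariant causal prediction (Peters et al., 2016), interventions on the features change $\mu$ and leave $f$ fixed. A *design* is a sequence $x$ of feature values. We write $y\sim f(x)$ when the outcomes $y_i\sim f(\cdot\mid x_i)$ are independent.

The unknown mechanism lies in a known class $\mathcal F$. Put $\bar f(y\mid x)=\sup_{f\in\mathcal F}f(y\mid x)$, and fix a finite $K\ge1$ with

$$\sum_{y}\bar f(y\mid x)\le K\quad\text{for every }x\in\mathcal X .$$

This is the Shtarkov sum of a single outcome. For finite $\mathcal Y$ we may take $K=|\mathcal Y|$. If $Y$ is a rounding of $h(X)+N(0,1)$ with $|h|\le h_{\max}$, we may take $K=1+h_{\max}$, however fine the rounding.

**Definition 1 (Causal estimand).** A causal estimand is a map $\theta$ from $\mathcal F$ to a pseudometric space $(\Theta,\rho)$. We write $B(\eta,\alpha)$ for the closed ball of radius $\alpha$ around $\eta$.

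Neither $\theta$ nor $\rho$ may depend on the training environment. The definition covers the following cases.

- *Prediction under distribution shift.* Take $\theta(f)=f$ and $\rho(f,f')=\sup_{\mu^*}\mathbb E_{x\sim\mu^*}\mathrm{TV}(f(\cdot\mid x),f'(\cdot\mid x))$, where $\mu^*$ ranges over any chosen family of test environments.
- *Unknown causal features.* Let $\mathcal F$ contain mechanisms with different parent sets. Let $\theta(f)$ be the parent set, or the vector of causal coefficients in any norm.
- *Hidden causes.* If a treatment and a response are confounded, let $X$ be an instrument and let $Y$ be the pair (treatment, response).

Selection bias that depends only on $X$ changes the design and nothing else.

**Definition 2 (Good and informative designs).** A design $u\in\mathcal X^n$ is *$\alpha$-good* if there is a possibly randomized estimator $A_u$ such that

$$\Pr_{v\sim f(u)}\big[\rho(A_u(v),\theta(f))\le\alpha\big]\ge0.9\quad\text{for every }f\in\mathcal F .$$

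A design $x\in\mathcal X^N$ is *$(n,\alpha)$-informative* if $x_T$ is $\alpha$-good with probability at least $0.9$, where $T$ is a uniformly random $n$-subset of $[N]$.

Goodness is the usual fixed-design minimax guarantee. Standard analyses of least squares and the Lasso have this form: a condition on the design gives an error bound for all parameters in the model. We assume nothing else about $A_u$. In particular, the estimators for neighboring designs may be unrelated.

### 2.2 Generalization to Modified Datasets

From now on $n\ge2$, and $N=kn$ for an integer $k\ge6$. The set of datasets is $\Omega=(\mathcal X\times\mathcal Y)^N$, with Hamming distance $d$. The symbol $\mathbb E_T$ denotes the average over $n$-subsets $T\subseteq[N]$.

Suppose a procedure succeeds on a random subsample with constant probability. The next lemma shows that, except on an extremely unlikely set of datasets, it keeps a non-negligible chance of success if a few coordinates may be redrawn.

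**Lemma 1.** *Let $P=p_1\times\dots\times p_N$ be a product distribution on $\mathcal Y^N$. Let $0<a\le1/n$ and $\ell=\log(1/a)$. For each $n$-set $T$ let $h_T:\mathcal Y^T\to[0,1]$, and assume $\mathbb E_T\mathbb E_P h_T\ge1/2$. For $I\subseteq T$, let $h_{T,I}(y)$ be the mean of $h_T(y_T)$ when the coordinates in $I$ are redrawn from $P$. Set*

$$H(y)=\mathbb E_T\sum_{I\subseteq T}a^{|I|}h_{T,I}(y).$$

*Then for every $s\ge0$,*

$$P\big[H<\exp(-4-28\,\ell s/k)\big]\le e^{-s}.$$

The division of $s$ by $k$ is what permits a union bound over all sets of rewritten records. Put

$$\Gamma=36\log(2nK)\log(e^2n).$$

**Theorem 1.** *For every causal estimand and every $\alpha>0$, there are a set $\mathcal C\subseteq\Omega$ and a map $g:\mathcal C\to\Theta$ with the following properties.*

1. *(Accuracy.) If $x$ is $(n,\alpha)$-informative, $f\in\mathcal F$ and $y\sim f(x)$, then with probability at least $1-3e^{-k/26}$ the dataset $S=(x,y)$ lies in $\mathcal C$ and $\rho(g(S),\theta(f))\le2\alpha$.*
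2. *(Stability.) If $S,S'\in\mathcal C$ and $d(S,S')\le k/4$, then $\rho(g(S),g(S'))\le2\alpha$.*
3. *(Few alternatives.) For every $S\in\Omega$ and integer $j\ge1$, the set $\{g(S'):S'\in\mathcal C,\ d(S,S')\le jk\}$ contains at most $e^{\Gamma j}$ points with pairwise distances greater than $2\alpha$.*

*Proof sketch.* If $jk$ records are rewritten, a random $n$-subsample contains about $j$ of them. Guess which ones they are. Complete the remaining features to a good design by a fixed rule, and enumerate the missing outcomes. This gives a weighted list of about $(nK)^{O(j)}$ answers. The estimator being used depends on the rewritten set, and the adversary may choose that set so that the estimator fails on the realized noise. Lemma 1 rules this out for all sets at once, at the price of a factor $\log n$ in the exponent. The full proofs of both statements are in Suppl. Section A.

## 3 Main Result: Privacy from Causal Generalization

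### 3.1 Differential Privacy Guarantees

**Definition 3 (Differential privacy).** A randomized map $M$ on $\Omega$ is $\epsilon$-DP if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]$ for every event $O$ whenever $d(S,S')\le1$.

This protects the whole record. It applies to all datasets, including those that no mechanism in $\mathcal F$ could produce.

Theorem 1 does not by itself make the exponential mechanism accurate. In a high-dimensional space, one wrong answer on the list may have exponentially more candidate outputs near it than the right answer has. The next lemma removes this imbalance by $m$ rounds of renormalization. Its proof is in Suppl. Section B.

**Lemma 2.** *Let $\mathcal C\ne\emptyset$ and $g$ satisfy parts 2 and 3 of Theorem 1. Let $m$ be an integer with $1\le m\le\log_2n$, let $\beta\in(0,1)$, and suppose*

$$\epsilon k\ge40\cdot2^m\Gamma+16\log(1/\beta).$$

*Then there is an $\epsilon$-DP map $M$ such that, for every $S\in\mathcal C$, with probability at least $1-\beta$,*

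$$\rho(M(S),g(S))\le(4+8mn^{1/m})\alpha .$$

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Fix a causal estimand, $\alpha>0$, $\epsilon\in(0,1]$, $\beta\in(0,1)$ and an integer $1\le m\le\log_2n$. Let $N=kn$ with*

$$k\ge\frac C\epsilon\Big(2^m\log n\,\log(nK)+\log\frac1\beta\Big).$$

*Then there is a single $\epsilon$-DP estimator $M$ such that, for every $(n,\alpha)$-informative design $x\in\mathcal X^N$ and every $f\in\mathcal F$,*

$$\Pr_{y\sim f(x),\,M}\big[\rho(M(x,y),\theta(f))\le11\,m\,n^{1/m}\alpha\big]\ge1-\beta .$$

*The same bound holds for $N$ i.i.d. records from any environment $\mu$ such that $u\sim\mu^n$ is $\alpha$-good with probability at least $0.95$. The estimator does not depend on $\mu$.*

*Proof.* Take $\mathcal C$ and $g$ from Theorem 1. For large $C$, the failure probability in part 1 is at most $\beta/3$. If $\mathcal C$ is empty, no design is informative, and we let $M$ be constant. Otherwise apply Lemma 2 with $\beta/3$, which is allowed since $\Gamma=O(\log n\log(nK))$. On an informative design, with probability at least $1-2\beta/3$, the error is at most $(6+8mn^{1/m})\alpha$. This is at most $11mn^{1/m}\alpha$, because $n^{1/m}\ge2$.

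For $x\sim\mu^N$, the fraction of good $n$-subsets is a U-statistic with mean at least $0.95$. By the inequality of Hoeffding (1963), recalled in Suppl. Section A.2, it falls below $0.9$ with probability at most $e^{-k/200}\le\beta/3$. Conditioning on $x$ finishes the proof. ∎

**Corollary 1.** *For constant $\beta$, the following guarantees are achievable in the setting of Theorem 2.*

| Estimand | Records | Error |
|---|---|---|
| Any | $n\,2^{O(\sqrt{\log n})}\log(2K)/\epsilon$ | $2^{O(\sqrt{\log n})}\alpha$ |
| Any, with fixed $\zeta\in(0,1)$ | $O(n^{1+\zeta}\log n\log(nK)/\epsilon)$ | $O_\zeta(\log n)\,\alpha$ |
| Discrete, recovered exactly on good designs | $O(n\log n\log(nK)/\epsilon)$ | None |

*Proof.* For the first row take $m=\lfloor\sqrt{\log_2n}\rfloor$. For the second take $m=\max(1,\lfloor\zeta\log_2n\rfloor)$. For the third use the $0/1$ metric, $m=1$ and $\alpha=1/(12n)$, so that the error is less than $1$. ∎

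In particular, suppose that for every $n$ a random design of size $n$ is $O(n^{-\gamma})$-good with probability $0.95$. For fixed $\epsilon$ and $K$, the private error from $N$ records is then at most $N^{-\gamma+o(1)}$. So privacy does not change the exponent of the rate at which a causal mechanism can be learned.

### 3.2 Membership Attacks under Distribution Shift

In the membership game of Tople et al. (2020), the training set is drawn i.i.d. from a joint distribution $P$. The attacker sees the model and one record. The record is either a random training record or an independent draw from a shifted distribution $P^*$. The advantage is the true positive rate minus the false positive rate.

An attacker who ignores the model already has advantage $\mathrm{TV}(P,P^*)$. A learner can only control the excess over this baseline.

**Corollary 2.** *Against the estimator of Theorem 2, every attacker has advantage at most $\mathrm{TV}(P,P^*)+e^\epsilon-1$, for every $P^*$.*

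*Proof.* We follow Yeom et al. (2018). Let $z_i$ be the selected training record and let $z'\sim P$ be independent. Let $S'$ be $S$ with $z_i$ replaced by $z'$. By privacy, $(M(S),z_i)$ is within total variation $e^\epsilon-1$ of $(M(S'),z_i)$. The latter has the law of $(M(S),z')$. Drawing $z'$ from $P^*$ instead changes that law by $\mathrm{TV}(P,P^*)$. ∎

## 4 Lower Bounds and Comparison with Associational Targets

We now test the sample size and each hypothesis of Theorem 2. In the lower bounds, the private estimator need only return the exact answer with probability $1/2$ from i.i.d. records.

**Theorem 3.** *Let $\epsilon\in(0,1]$, and let $n$ exceed a suitable absolute constant.*

1. *(A logarithmic overhead is necessary.) For every integer $K\ge2$, there are a discrete causal estimand with $|\mathcal Y|=K$ and an environment whose designs of size $n$ are good for exact recovery with probability at least $0.95$, such that every $\epsilon$-DP estimator needs $\Omega(n\log(nK)/\epsilon)$ records.*
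2. *(The target must be causal.) For every finite $\mathcal X$ with $|\mathcal X|\ge10$, there is a target depending on the joint law of $X$ and a binary $Y$ that is recoverable with probability $0.9$ from $n$ records, but needs $\Omega(n\log|\mathcal X|/\epsilon)$ records under $\epsilon$-DP.*
3. *(The guarantee must be conditional.) Let $\mathcal E$ be a nonempty family of environments. Suppose one estimator of a causal estimand has error at most $\alpha$ with probability $0.9$ over $n$ i.i.d. records, for every $(\mu,f)\in\mathcal E\times\mathcal F$. Then $O(n(n\log K+\log(2/\beta))/\epsilon)$ records suffice for an $\epsilon$-DP estimator with error $4\alpha$ and failure probability $\beta$. For some such problem with $|\mathcal Y|=3$, $\Omega(n^2/\epsilon)$ records are necessary.*

The proof is in Suppl. Section C. Together with Theorem 2, part 2 shows that the gap between the worst-case costs of causal and associational targets is unbounded. The metric must also be independent of the environment. The threshold lower bound of Alon et al. (2019) has an invariant mechanism and a binary outcome, but it measures error in the training environment.

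Part 3 shows that invariance alone makes privacy possible at quadratic cost. The hard example is one where the estimator relies on prior knowledge of how features are generated. Conditional validity excludes this, and it brings the cost down to nearly linear.

## 5 Related Work

**Causal learning and privacy.** The connection studied here was proposed by Tople et al. (2020). Mahajan et al. (2021) examine it experimentally for domain generalization methods, and Hartmann et al. (2022) study it for distribution inference. Other work privatizes specific causal procedures, such as estimators of average treatment effects (Lebeda et al., 2025). Theorem 2 applies to arbitrary mechanism classes and targets.

**General private estimators.** Subsample-and-aggregate (Nissim et al., 2007), combined with the exponential mechanism (McSherry and Talwar, 2007), gives the quadratic upper bound in Theorem 3. For discrete targets, stability arguments give a $\log(1/\delta)/\epsilon$ overhead, but only under approximate privacy (Smith and Thakurta, 2013). Steinke and Steinke (2025) treat real-valued statistics. The reductions of Asi et al. (2023) and Hopkins et al. (2023) start from a robust estimator and pay for the dimension of its output.

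Afzali et al. (2026) show that distribution classes learnable in total variation are learnable under approximate privacy. In the realizable case they run the non-private learner at much higher accuracy. Fitzsimons (2026) proves the conjectured pure-DP rate for linear queries, which depends on the size of the data universe. Theorem 2 needs no robustness or linearity, and it does not depend on the feature universe.

**Sources of the techniques.** The last step of Lemma 2 uses the inverse sensitivity score (Asi and Duchi, 2020). Envelopes of output likelihoods appear in Borgs et al. (2018) and Fitzsimons (2026). We iterate such an envelope and renormalize between rounds. Lemma 1 is in the spirit of reverse hypercontractivity (Mossel et al., 2013), with subsampling in place of a noise operator. Blanc et al. (2022) use subsampling against adaptive contamination. Our lower bounds use the packing argument of Hardt and Talwar (2010). The quadratic example is inspired by Robins and Ritov (1997), who showed that knowledge of the design distribution can be essential for estimation.

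## 6 Conclusion and Future Work

Whatever can be learned about a mechanism, conditionally on the features, can be learned with pure differential privacy from nearly as few records. The overhead depends on the outcome alphabet and not on the features.

We have not determined whether the factor $2^{O(\sqrt{\log n})}$ for general metrics can be made polylogarithmic. Efficient versions for structured classes also remain open, as do experiments whose designs adapt to earlier outcomes.

# Supplementary Material

## A Generalization Properties of Causal Estimands

### A.1 Proof of Lemma 1

Let $\mathcal A\subseteq\mathcal Y^N$ have positive probability, and put $W_0=-\log P(\mathcal A)$. We show that

$$\mathbb E_P[H\mid\mathcal A]\ge\exp(-4-28\,\ell W_0/k).\tag{1}$$

The lemma follows by taking for $\mathcal A$ the event in its statement. If that event had probability greater than $e^{-s}$, then $W_0<s$, and (1) would contradict the definition of $\mathcal A$.

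**I. A process that reveals outcomes selectively.** For $U\subseteq[N]$, write $\pi(y_U)=P(\mathcal A\mid y_U)$. Draw $y\sim P$. Independently, draw a uniformly random sequence of distinct indices $i_1,\dots,i_n$, and let $T$ be their set.

Start with $U_0=\emptyset$. At step $t$, let $q_t$ be the law of coordinate $i_t$ under $P$, conditioned on $\mathcal A$ and on the values $y_{U_{t-1}}$. Put

$$z_t=\frac{q_t(y_{i_t})}{p_{i_t}(y_{i_t})}.$$

If $z_t\ge1/2$, let $U_t=U_{t-1}\cup\{i_t\}$. Otherwise skip the index and let $U_t=U_{t-1}$.

When the index is kept, Bayes' rule gives $\pi(y_{U_t})=z_t\,\pi(y_{U_{t-1}})$. So $\pi(y_{U_t})$ stays positive and the process is well defined. Put

$$W_t=-\log\pi(y_{U_t})\ge0,\qquad I^*=T\setminus U_n,\qquad \Xi=W_n-W_0+\ell|I^*| .$$

All these variables are bounded.

Let $\psi(z)=z\log z-z+1\ge0$ and $\kappa_t=\mathrm{KL}(q_t\,\|\,p_{i_t})$. Given the first $t-1$ steps and $i_t$, the value $y_{i_t}$ has law $p_{i_t}$. Under this conditioning, $z_t$ has mean $1$ and $\psi(z_t)$ has mean $\kappa_t$.

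**II. The expected cost is small.** Given $y_{U_{t-1}}$, conditioning the remaining coordinates on $\mathcal A$ produces a law with relative entropy $W_{t-1}$ from their product law. Relative entropy from a product law is at least the sum of the relative entropies of the marginals. The index $i_t$ is uniform on at least $N-n$ coordinates, all outside $U_{t-1}$. Therefore

$$\mathbb E\kappa_t\le\frac{\mathbb EW_{t-1}}{N-n}.\tag{2}$$

For $z\ge1/2$ we have $z-1-\log z\le2\psi(z)$. Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives satisfy $z^{-2}\le2/z$. For $z<1/2$ we have $1-z>0$ and $\psi(z)\ge\psi(1/2)>1/7$. Since $7\ell\ge2$, the following hold at every step, whether the index is kept or skipped:

$$W_t-W_{t-1}\le1-z_t+2\psi(z_t),\tag{3}$$

$$W_t-W_{t-1}+\ell\,\mathbf 1[z_t<1/2]\le1-z_t+7\ell\,\psi(z_t).\tag{4}$$

By (2) and (3), $\mathbb EW_t\le(1+\frac2{N-n})\,\mathbb EW_{t-1}$. Hence $\mathbb EW_t\le W_0e^{2/(k-1)}$ for all $t\le n$. Using (2) again, and $k\ge6$,

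$$\sum_{t=1}^n\mathbb E\kappa_t\le\frac{e^{2/(k-1)}}{k-1}W_0\le\frac{2W_0}k .$$

Summing (4) gives

$$\mathbb E\,\Xi\le14\,\ell W_0/k.\tag{5}$$

The variable $e^{-\Xi}$ is a product of $n$ factors, equal to $z_t$ at a kept step and to $a$ at a skipped step. Each factor has conditional mean at most $1+a$. Thus

$$\mathbb E e^{-\Xi}\le(1+a)^n\le e.\tag{6}$$

**III. Change of measure.** Since $h_{T,I}=\mathbb E_P[h_T\mid y_{T\setminus I}]$, we have

$$\mathbb E_P[h_{T,I}\mathbf 1_{\mathcal A}]=\mathbb E_P[h_T(y_T)\,\pi(y_{T\setminus I})].$$

Write $h=h_T(y_T)$. Keeping only the term $I=I^*$ inside the expectation gives

$$\mathbb E_P[H\mid\mathcal A]=\mathbb E\Big[h\sum_{I\subseteq T}a^{|I|}\frac{\pi(y_{T\setminus I})}{P(\mathcal A)}\Big]\ge\mathbb E[he^{-\Xi}].$$

Let $\gamma=\mathbb Eh\ge1/2$. Apply Jensen's inequality under the densities $h/\gamma$ and $(1-h)/(1-\gamma)$, omitting the second if $\gamma=1$. Together with (6), this gives

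$$
\begin{aligned}
-\mathbb E\,\Xi&\le\gamma\log\frac{\mathbb E[he^{-\Xi}]}\gamma+(1-\gamma)\log\frac{\mathbb E[(1-h)e^{-\Xi}]}{1-\gamma}\\
&\le\gamma\log\mathbb E[he^{-\Xi}]+\log2+1 .
\end{aligned}
$$

By (5) and $\gamma\ge1/2$, we obtain $\log\mathbb E[he^{-\Xi}]\ge-4-28\,\ell W_0/k$. This proves (1). ∎

### A.2 Proof of Theorem 1

Here "good" means $\alpha$-good. Fix an estimator $A_u$ for each good design $u$, and regard $A_u(v)$ as a probability measure on $\Theta$. Put $a=1/(2nK)$ and $\ell=\log(2nK)$. For sequences, $\bar f(v\mid u)$ means $\prod_i\bar f(v_i\mid u_i)$.

**I. Two measures attached to a dataset.** For $J\subseteq T$, let $x^{T,J}\in\mathcal X^T$ be a good design that agrees with $x$ on $T\setminus J$, if one exists. Choose it by a fixed rule that depends only on $T$, $J$ and $x_{T\setminus J}$. For $S=(x,y)$, define

$$V_S=\mathbb E_T\big[\mathbf 1[x_T\text{ good}]\,A_{x_T}(y_T)\big],$$

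$$\Lambda_S=\mathbb E_T\sum_{J\subseteq I\subseteq T}a^{|I|}\sum_{v\in\mathcal Y^I}\bar f\big(v\mid x^{T,J}_I\big)\,A_{x^{T,J}}(y_{T\setminus I},v).$$

Terms for which $x^{T,J}$ does not exist are omitted.

The measure $V_S$ has mass at most $1$. The measure $\Lambda_S$ has mass at most $\sum_{I}(2aK)^{|I|}=(1+1/n)^n\le e$. Each index belongs to $T$ with probability $1/k$, so for every ball $B$,

$$|V_S(B)-V_{S'}(B)|\le d(S,S')/k.\tag{7}$$

Call $\eta\in\Theta$ *certified at $S$* if both of the following hold:

- (C1) $V_S(B(\eta,\alpha))\ge2/3$.
- (C2) $\Lambda_{S'}(B(\eta,\alpha))\ge e^{1-\Gamma j}$ for every integer $j\ge1$ and every $S'\in\Omega$ with $d(S,S')\le jk$.

Let $\mathcal C$ be the set of datasets at which some point is certified, and let $g(S)$ be any such point.

**II. Stability and few alternatives.** Suppose $\eta$ is certified at $S$, $\eta'$ is certified at $S'$, and $d(S,S')\le k/4$. By (C1) and (7), their $\alpha$-balls have $V_S$-measures at least $2/3$ and $5/12$. These sum to more than $1$, so the balls intersect and $\rho(\eta,\eta')\le2\alpha$. This proves part 2.

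Now take points certified at datasets within distance $jk$ of $S$, with pairwise distances greater than $2\alpha$. Their $\alpha$-balls are disjoint. By (C2), each ball has $\Lambda_S$-measure at least $e^{1-\Gamma j}$. Since $\Lambda_S$ has mass at most $e$, there are at most $e^{\Gamma j}$ such points. This proves part 3.

**III. The true value is certified.** Fix an informative $x$ and a mechanism $f\in\mathcal F$. Let $P$ be the law of $y\sim f(x)$, and let $B=B(\theta(f),\alpha)$. By Step II with $S'=S$, part 1 follows if $\theta(f)$ is certified at $S=(x,y)$ with the stated probability.

*Condition (C1).* We have $\mathbb E_PV_S(B)\ge0.81$. We use Hoeffding's argument for U-statistics. The variable $V_S(B)$ is an average, over partitions of $[N]$ into $k$ blocks of size $n$, of means of $k$ independent variables in $[0,1]$. By Jensen's inequality and Hoeffding's lemma, its centered moment generating function at $\xi$ is at most $e^{\xi^2/(8k)}$. A downward deviation of $\delta$ therefore has probability at most $e^{-2k\delta^2}$. Taking $\delta=0.14$ shows that (C1) fails with probability at most $e^{-k/26}$.

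*Condition (C2).* Since $\Omega$ has diameter at most $nk$, it suffices to treat $1\le j\le n$. Fix such a $j$ and a set $D\subseteq[N]$ of size $jk$. For each $T$, put $J=T\cap D$. Call $T$ *usable* if $x_T$ is good and $|J|\le10j$. Since $\mathbb E_T|J|=j$, Markov's inequality shows that $T$ is usable with probability at least $0.8$.

For usable $T$ the completion $x^{T,J}$ exists, because $x_T$ is a candidate. Define

$$h_T(y_T)=\mathbb E_{v\sim f(x^{T,J}_J)}\,A_{x^{T,J}}(y_{T\setminus J},v)(B).$$

For other $T$, put $h_T=0$.

Under $P$, the vector $(y_{T\setminus J},v)$ has exactly the law $f(x^{T,J})$. The completed design is good, and the target is still $\theta(f)$. This is the step that uses invariance and conditional validity. It gives $\mathbb E_Ph_T\ge0.9$ for usable $T$, so $\mathbb E_T\mathbb E_Ph_T\ge0.72$. Let $H_D$ be the function of Lemma 1 for these $h_T$.

Let $S'$ be any dataset that agrees with $S$ outside $D$. With $J=T\cap D$, the completion for $S'$ is the same design $x^{T,J}$. For usable $T$ and $I\supseteq J$,

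$$h_{T,I}(y)=\sum_{v\in\mathcal Y^I}f\big(v\mid x^{T,J}_I\big)\,A_{x^{T,J}}(y_{T\setminus I},v)(B).$$

Since $f\le\bar f$, and $S'$ has the same outcomes as $S$ on $T\setminus I$, we obtain

$$\Lambda_{S'}(B)\ge\mathbb E_T\sum_{I:\,J\subseteq I\subseteq T}a^{|I|}h_{T,I}(y).$$

The function $h_T$ ignores the coordinates in $J$, so $h_{T,I}=h_{T,I\cup J}$. Hence, for usable $T$,

$$\sum_{I\subseteq T}a^{|I|}h_{T,I}=\Big(\frac{1+a}a\Big)^{|J|}\sum_{I\supseteq J}a^{|I|}h_{T,I}\le e^{1+10\ell j}\sum_{I\supseteq J}a^{|I|}h_{T,I}.$$

Therefore, simultaneously for all such $S'$,

$$\Lambda_{S'}(B)\ge e^{-1-10\ell j}H_D(y).\tag{8}$$

Apply Lemma 1 with $s=jk\log(e^2n)$. There are $\binom N{jk}\le(en)^{jk}$ choices of $D$. The total failure probability over all $j$ and $D$ is thus at most $\sum_{j\ge1}e^{-jk}\le2e^{-k}$.

Every $S'$ within distance $jk$ of $S$ agrees with $S$ outside some such $D$. So, outside the failure event, (8) gives

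$$\Lambda_{S'}(B)\ge\exp\big(-5-10\ell j-28\ell j\log(e^2n)\big)\ge e^{1-\Gamma j}.$$

The last inequality uses $\ell\ge1$ and $\log(e^2n)\ge2$. This proves (C2).

The two failure probabilities sum to at most $3e^{-k/26}$. ∎

## B From Few Alternatives to Differential Privacy

We prove Lemma 2. Put $\sigma=2\alpha$ and $\tau=n^{1/m}\ge2$. Call a set *separated* if its pairwise distances exceed $\sigma$. Let $\Theta_0$ be a maximal separated subset of $g(\mathcal C)$. By part 3 of Theorem 1 with $j=n$, it has at most $e^{\Gamma n}$ points.

A *$(\lambda,E,R)$-weighting* is a family of functions $w_S:\Theta_0\to[0,\infty)$, one for each $S\in\Omega$, with these properties:

- (W1) $w_S\le e^{\lambda d(S,S')/k}w_{S'}$ for all $S,S'\in\Omega$.
- (W2) $\sum_\eta w_S(\eta)\le e^E$ for all $S\in\Omega$.
- (W3) $\sum_{\eta\in B(g(S),R)}w_S(\eta)\ge1$ for all $S\in\mathcal C$.

The constant $w\equiv1$ is a $(0,\Gamma n,\sigma)$-weighting.

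**I. One round of renormalization.** We claim that a $(\lambda,E,R)$-weighting with $E\ge1$ yields a weighting with parameters

$$\lambda'=2\lambda+2\Gamma,\qquad E'=E/\tau+2\Gamma,\qquad R'=R+4\tau\sigma .$$

For $c\in\Theta$, define

$$\varphi_c(\eta)=\exp\Big(-\frac E{2\tau\sigma}\big(\rho(\eta,c)-R\big)_+\Big),\qquad p_{S,c}(\eta)=\frac{w_S(\eta)\varphi_c(\eta)}{\sum_{\eta'}w_S(\eta')\varphi_c(\eta')}.$$

The denominator is positive by (W1) and (W3). If $\rho(c,c')\le\sigma$, then $\varphi_c$ and $\varphi_{c'}$ agree within a factor $e^{E/(2\tau)}$. Comparing numerators and denominators gives

$$p_{S',c'}\le e^{2\lambda d(S,S')/k+E/\tau}\,p_{S,c}.\tag{9}$$

Define the new weights by

$$w'_S(\eta)=2\sup_{S'\in\mathcal C}e^{-\lambda'd(S,S')/k}\,p_{S',g(S')}(\eta).$$

Property (W1) follows from the triangle inequality for $d$.

For (W3), let $S\in\mathcal C$. The denominator of $p_{S,g(S)}$ is at least $1$. Outside $B(g(S),R')$ we have $\varphi_{g(S)}\le e^{-2E}$. So $p_{S,g(S)}$ puts mass at most $e^{-E}\le1/2$ there. Since $w'_S\ge2p_{S,g(S)}$, property (W3) holds.

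For (W2), fix $S\in\Omega$. Split $\mathcal C$ into the shells $(j-1)k\le d(S,S')<jk$, for $j\ge1$. Let $C_j$ be a maximal separated subset of the values of $g$ on shell $j$. Then $|C_j|\le e^{\Gamma j}$, and every value of $g$ on the shell is within $\sigma$ of $C_j$. By (9),

$$w'_S\le2e^{E/\tau}\sum_{j\ge1}e^{-2\Gamma(j-1)}\sum_{c\in C_j}p_{S,c}.$$

Each $p_{S,c}$ is a probability distribution, and $\Gamma\ge2$. Hence

$$\sum_\eta w'_S(\eta)\le\frac{2e^{E/\tau+\Gamma}}{1-e^{-\Gamma}}\le e^{E/\tau+2\Gamma}.$$

This proves the claim.

**II. The private estimator.** Apply the claim $m$ times, starting from $w\equiv1$. Since $\tau^m=n$ and $\tau\ge2$, we obtain a weighting with

$$\lambda\le2^{m+1}\Gamma,\qquad E\le\Gamma+\frac{2\Gamma}{1-1/\tau}\le5\Gamma,\qquad R=(1+4m\tau)\sigma .$$

For $\eta\in\Theta_0$, let

$$\Delta_S(\eta)=\min\{d(S,S'):S'\in\mathcal C,\ \rho(\eta,g(S'))\le R\}.$$

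The set is nonempty because $\eta\in g(\mathcal C)$. On input $S$, the estimator $M$ outputs $\eta$ with probability proportional to

$$w_S(\eta)\,e^{-\epsilon\Delta_S(\eta)/4}.$$

*Privacy.* The assumption on $k$ gives $\lambda/k\le\epsilon/4$. Changing one record changes $\Delta_S$ by at most $1$. Each unnormalized weight, and hence their positive sum, changes by a factor of at most $e^{\epsilon/2}$. So $M$ is $\epsilon$-DP.

*Accuracy.* Let $S\in\mathcal C$. Points within $R$ of $g(S)$ have $\Delta_S=0$, so the total weight is at least $1$ by (W3). If $\rho(\eta,g(S))>R+\sigma$, then part 2 of Theorem 1 forces $\Delta_S(\eta)>k/4$. Such points have total probability at most $e^{5\Gamma-\epsilon k/16}\le\beta$. Finally, $R+\sigma=(4+8m\tau)\alpha$. ∎

## C Lower Bounds

We prove Theorem 3, using the following form of the packing argument.

**Lemma 3.** *Let $M$ be $\epsilon$-DP, and let $S_0,S_1,\dots,S_L$ be random datasets. Suppose that, for each $l\ge1$, $S_l$ can be coupled with $S_0$ so that $\mathbb E\,d(S_0,S_l)\le\bar d$. Suppose also that $\Pr[M(S_l)=\eta_l]\ge1/2$ for distinct $\eta_1,\dots,\eta_L$. Then $L\le4e^{4\epsilon\bar d}$.*

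*Proof.* By Markov's inequality, $d(S_0,S_l)>4\bar d$ with probability at most $1/4$. Group privacy gives $\Pr[M(S_0)=\eta_l]\ge e^{-4\epsilon\bar d}/4$. Now sum over $l$. ∎

### C.1 A Logarithmic Overhead Is Necessary

Let $c=\lfloor\sqrt n\rfloor$, $\mathcal X=[c]$ and $\mathcal Y=\{0,\dots,K-1\}$. Let $\mu$ be uniform. For $i\in[c]$ and $v\ne0$, the mechanism $f_{i,v}$ outputs $v$ with probability $6c/n$ when $x=i$. In all other cases it outputs $0$. The estimand is $(i,v)$.

Consider a design containing every feature value at least $n/(2c)$ times. It produces a nonzero outcome with probability at least $1-e^{-3}$, and that record identifies $(i,v)$. So the design is good. By a Chernoff bound, a random design fails this condition with probability at most $ce^{-n/(8c)}$, which is below $0.05$ for large $n$.

Let $S_0$ be the dataset with all outcomes replaced by $0$. Its law does not depend on $(i,v)$, and $\bar d=6N/n$. Lemma 3 gives

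$$N\ge\frac n{24\epsilon}\log\frac{c(K-1)}4 .$$

### C.2 Associational Targets

Let $\mathcal X=\{0,\dots,L\}$ and $Y=\mathbf 1[X\ne0]$. For $l\in[L]$, let $X=l$ with probability $3/n$, and let $X=0$ otherwise. The target is the feature value $l$ associated with $Y=1$.

With $n$ records, this value is observed with probability at least $1-e^{-3}$. Apply Lemma 3 with the all-zero dataset and $\bar d=3N/n$. This gives $N\ge n\log(L/4)/(12\epsilon)$.

### C.3 Guarantees on Average over the Features

**Upper bound.** Let $A$ be the given estimator, and fix $\mu\in\mathcal E$. The measure

$$\mathbb E_{u\sim\mu^n}\sum_{v\in\mathcal Y^n}\bar f(v\mid u)A(u,v)$$

has mass at most $K^n$. It gives mass at least $0.9$ to every ball $B(\theta(f),\alpha)$. So a maximal subset $\Theta_0\subseteq\theta(\mathcal F)$ with pairwise distances greater than $2\alpha$ has at most $K^n/0.9$ points.

Run $A$ on $k$ disjoint blocks of $n$ records. Score each $\eta\in\Theta_0$ by the number of estimates within $3\alpha$ of it. Output $\eta$ with probability proportional to $e^{\epsilon\cdot\mathrm{score}/2}$. This is $\epsilon$-DP.

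With probability at least $1-e^{-k/50}$, at least $0.8k$ estimates are within $\alpha$ of $\theta(f)$. On this event, some point of $\Theta_0$ scores at least $0.8k$. Every point farther than $4\alpha$ from $\theta(f)$ scores at most $0.2k$. The probability of choosing such a point is at most $K^ne^{-0.3\epsilon k}/0.9$. This gives the stated sample size.

**Lower bound: construction.** Let $n\ge30$, $r=\lfloor n/5\rfloor$ and $G=\lceil n^2/\epsilon\rceil$. Take a prime $q>\max(2^r,2G)$ and an injection $\iota:\mathbb F_2^r\to\mathbb F_q$. Consider the polynomials over $\mathbb F_q$ of the form

$$p(u)=\iota(b)\,u^G+(\text{terms of degree less than }G),$$

and write $b(p)=b$.

The feature space consists of *keys* $\mathsf{key}_b$, for $b\in\mathbb F_2^r$, and triples $(v,u,w)\in\mathbb F_2^r\times\mathbb F_q\times\mathbb F_q$. The outcomes are $\{0,1,*\}$. Each polynomial $p$ defines a deterministic mechanism and an environment:

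- The mechanism $f_p$ maps $\mathsf{key}_b$ to $\mathbf 1[b=b(p)]$. It maps $(v,u,w)$ to $*$ if $w=p(u)$, and to $\langle v,b(p)\rangle$ otherwise.
- The environment $\mu_p$ produces $\mathsf{key}_{b(p)}$ with probability $3/n$. Otherwise it produces $(v,u,p(u))$, with $v$ and $u$ independent and uniform.

The estimand is $\theta(f_p)=b(p)$. Every pair $(\mu_{p'},f_p)$ is allowed.

**Without privacy, $n$ records suffice.** If some key has outcome $1$, output its index. Otherwise, output any vector consistent with the linear equations given by the triples whose outcome is not $*$.

If $b(p')=b(p)$, the correct key appears with probability at least $1-e^{-3}$.

If $b(p')\ne b(p)$, no key has outcome $1$, and $p$ and $p'$ agree on at most $G<q/2$ points. Each record then eliminates a given wrong vector with probability at least $0.9\cdot\frac12\cdot\frac12>\frac15$. The error probability is at most $2^r(4/5)^n\le0.1$.

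**With privacy, $\Omega(n^2/\epsilon)$ records are needed.** We may assume $N\le G$. For each $b$, draw $p$ uniformly subject to $b(p)=b$, and draw $S_b$ from $(\mu_p,f_p)$. The private estimator returns $b$ on $S_b$ with probability at least $1/2$.

Every triple in $S_b$ has outcome $*$. The values of $p$ at any $G$ distinct points are independent and uniform, whatever $b$ is. So replacing every key record by one fixed record gives a dataset $S_0$ whose law does not depend on $b$. Here $\bar d=3N/n$, and Lemma 3 gives $2^r\le4e^{12\epsilon N/n}$. Therefore

$$N\ge\frac{(r-2)\,n\log2}{12\epsilon}=\Omega(n^2/\epsilon).\qquad∎$$
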